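# Smooth backfitting of proportional hazards with a growing number of multiplicative components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hiabu, Mammen, Martínez-Miranda and Nielsen proved that the smooth backfitting estimator of a multiplicative hazard is asymptotically normal when the number $d$ of covariates is fixed. We extend their theorem to growing $d$, without sparsity and under conditions on the model alone. For a bandwidth of order $n^{-1/5}$ and $d\le n^{4/5-\gamma}$, with any $\gamma>0$, the backfitting equations have a unique solution with probability tending to one. Each component is asymptotically normal, with the variance it would have if all other components were known. The fixed-dimensional centring remains correct if $d=o(n^{2/5})$. This condition is sharp: beyond it, a bias appears that is proportional to the additive projection of the cumulative hazard. An extrapolation over subsamples removes this bias throughout the range $d\le n^{4/5-\gamma}$.

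## 1 Introduction

Structured nonparametric models are meant for data with many covariates, yet their distribution theory usually keeps the number of covariates fixed. Such a theory shows that the dimension does not enter the rate of convergence. It does not say how many covariates a sample of given size can carry. We study this question for the proportional hazard model

$$\alpha(t,z)=\alpha^*\,\alpha_0(t)\,\alpha_1(z_1)\cdots\alpha_d(z_d), \tag{1.1}$$

with smooth positive components.

Smooth backfitting was introduced for additive regression by Mammen, Linton and Nielsen (1999) and extended to generalized additive models by Yu, Park and Mammen (2008). Hiabu et al. (2021) carried it over to (1.1). Their main result, Theorem 3, assumes fixed $d$ and high-level conditions on a pilot estimator. It states that some solution of the backfitting equations is asymptotically normal at rate $n^{-2/5}$. Their simulations go far beyond this setting, up to $d=99$ with $n=500$.

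We prove asymptotic normality of the same estimator for $d$ almost as large as $nb$, where $b$ is the bandwidth. We also find the exact order of $d$ at which the fixed-dimensional limit fails, and we give a correction that restores it.

Related work falls into four groups.

(i) For fixed $d$, model (1.1) has been treated by splines (Huang, 1999), marginal integration (Linton, Nielsen and van de Geer, 2003) and global partial likelihood (Lin, He and Huang, 2016). Bischofberger et al. (2025) treat smooth backfitting of additive hazards, also for fixed $d$.

(ii) Under sparsity, Lv et al. (2018) give oracle inequalities for (1.1). Gregory, Mammen and Wahl (2021) and Lee et al. (2024) study high-dimensional additive regression. Wahl (2014) gives risk bounds for additive regression with growing $d$ and no sparsity.

(iii) For the linear Cox model, Xia, Nan and Li (2023) study inference with a diverging number of covariates. Coolen et al. (2017) describe the overfitting bias by the replica method.

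(iv) Estimators of $p$ parameters generally need $p^2=o(n)$ for their classical limit (Portnoy, 1988). Lin et al. (2024) show that the jackknife relaxes this to $p^{3/2}=o(n)$, up to logarithms.

Our estimator has about $d/b$ effective parameters. For $b\asymp n^{-1/5}$, the two conditions in (iv) would therefore correspond to $d\ll n^{3/10}$ and $d\ll n^{7/15}$. We obtain the exponents $2/5$ and $4/5$. We know of no earlier limit law for a component of (1.1) with growing $d$.

Section 2 describes the observations and Section 3 the estimators. Section 4 summarizes the results. Appendix A contains the assumptions and formal statements, and Appendix B the proofs.

## 2 Aalen's multiplicative intensity model in growing dimension

For each $n$, the data are independent copies $W_1,\dots,W_n$ of $W=(N,Y,Z)$ on the time interval $[0,1]$. Here $N$ counts events, $Y$ indicates being at risk, and $Z$ is a covariate process in $[0,1]^d$. The processes are adapted to a filtration satisfying the usual conditions, and $Y$ and $Z$ are left-continuous. The dimension $d$ and the law of $W$ may depend on $n$.

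Put $X(t)=(t,Z(t))$, with coordinates numbered $0,\dots,d$. We assume that

$$M=N-\Lambda,\qquad \Lambda(t)=\int_0^t\alpha(X(s))Y(s)\,ds,$$

is a martingale. This covers left truncation and right censoring; see Andersen et al. (1993). The occurrence measure $O$ on $[0,1]^{d+1}$ is defined by

$$\int f\,dO=\mathrm E\int f(X(t))\,d\Lambda(t).$$

Its one-dimensional marginal densities are denoted by $O_j$.

We write $\eta_j=\log\alpha_j$ and identify the components by $\int\eta_jw=0$, where $w$ is a fixed continuous probability density on $[0,1]$. Hiabu et al. (2021) norm $\alpha_j$ itself. Hazard ratios $\alpha_j(y)/\alpha_j(y')$ are the same under both conventions.

## 3 Estimation

### 3.1 First step: Smoothed occurrence and exposure

For a kernel $k$ and a bandwidth $b$, let

$$k_b(y,u)=\frac{k((y-u)/b)}{\int_0^1k((y'-u)/b)\,dy'},\qquad \mathbf k_b(x,u)=\prod_{j=0}^dk_b(x_j,u_j),$$

and define

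$$\widehat O(x)=\frac1n\sum_{l=1}^n\int\mathbf k_b(x,X_l(t))\,dN_l(t),\qquad \widehat E(x)=\frac1n\sum_{l=1}^n\int\mathbf k_b(x,X_l(t))Y_l(t)\,dt .$$

### 3.2 Second step: The smooth backfitting estimator

The estimator of Hiabu et al. (2021) is a function $\widehat\alpha$ of the form (1.1), with continuous positive components, that solves

$$\int\widehat\alpha(x)\widehat E(x)\,dx_{-j}=\int\widehat O(x)\,dx_{-j},\qquad x_j\in[0,1],\quad j=0,\dots,d. \tag{3.1}$$

We put $\widehat\eta_j=\log\widehat\alpha_j$, normed by $\int\widehat\eta_jw=0$. If (3.1) has no solution or several, we set $\widehat\eta_j=0$.

### 3.3 Third step: Extrapolation in the sample size

Fix $J\ge2$. For $s=1,\dots,J$, form $s$ disjoint subsamples of size $\lfloor n/s\rfloor$. Solve (3.1) on each, always with the same $b$, and let $\overline\eta_j^{(s)}$ be the average of the $s$ estimates. Define

$$\widetilde\eta_j=\sum_{s=1}^J(-1)^{s-1}\binom Js\,\overline\eta_j^{(s)}. \tag{3.2}$$

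This is a generalized jackknife in the sense of Schucany, Gray and Owen (1971). Related combinations are used by Dhaene and Jochmans (2015) for panel data and by Koltchinskii and Li (2023) for smooth functionals in high dimension.

## 4 Asymptotic properties of the smooth backfitter in growing dimension

Let $d\le n^{1-\gamma}b$ for some $\gamma>0$, and fix $j$ and $y\in(0,1)$. Theorem 3 in Appendix A gives

$$\sqrt{nb}\,\{\widehat\eta_j(y)-\eta_j(y)-B_j(y)-D_j(y)\}\big/\sigma_j(y)\to \mathrm N(0,1),\qquad \sigma_j^2(y)=\frac{\int k^2}{O_j(y)} .$$

The variance is that of the one-dimensional kernel estimator that knows all other components. The term $B_j$ is the smoothing bias. As in Hiabu et al. (2021), it is an additive projection of the bias of the first step. The term $D_j$ is deterministic and satisfies $|D_j(y)|\le Cd/(nb)$. It can therefore be dropped if $d^2=o(nb)$.

Theorem 4 shows that this condition is sharp. If pure noise covariates are appended to a fixed survival model, the leading part of $D_j(y)$ is

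$$\frac d{nb}\,\frac{\int k^2}{\mathrm EN(1)}\,A_j^*(y),$$

where $A_j^*$ is the normed $j$th component of the additive projection of the cumulative hazard. Informally, the noise components assign a low risk to individuals who happened to survive long, and the remaining components compensate. Theorem 5 shows that (3.2) removes $D_j$.

For $b\asymp n^{-1/5}$ the results read as follows.

| Estimator | Centring | Range |
|---|---|---|
| $\widehat\eta_j$ | $B_j$ | $d=o(n^{2/5})$, sharp |
| $\widehat\eta_j$ | $B_j+D_j$ | $d\le n^{4/5-\gamma}$ |
| $\widetilde\eta_j$ | $B_j$ | $d\le n^{4/5-2/(5J)-\gamma}$ |

We comment briefly on the proof. Hiabu et al. (2021) linearize (3.1) and apply the Newton–Kantorovich theorem in a weighted supremum norm. We keep their plan of constructing an approximate solution and then finding an exact one nearby. For large $d$, however, the componentwise bounds no longer make the sum of the errors uniformly small on the cube. We therefore expand to arbitrary finite order and control each term near the observed covariate paths, by deleting observations. The notation $\prec$ and the fluctuation averaging argument used for this are adapted from Erdős et al. (2013).

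# Appendix

## A Assumptions and formal statements

The positive constants $c,C,\gamma$ do not depend on $n$ or $j$, and $c,C$ may change from line to line. In the assumptions, $f(x)=\sum_{j=0}^df_j(x_j)$ is any additive function with bounded measurable components, and $v\ge0$ is any measurable function on $[0,1]$.

**A1** The kernel $k$ is a symmetric Lipschitz density on $\mathbb R$ with support $[-1,1]$. Moreover $nb^3\to\infty$, $nb^5\le C$ and $1\le d\le n^{1-\gamma}b$.

**A2** We have $N(1)\le C$. Each $O_j$ is $C$-Lipschitz with $O_j\ge c$, and
$$\mathrm E\Big[\{1+\Lambda(1)\}\int v(X_j(t))\,d\Lambda(t)\Big]\le C\int v.$$

**A3** (i) If $\int f_j\,dO=0$ for $j\ge1$, then $\int f^2dO\ge c\sum_j\int f_j^2dO$.
(ii) If $f$ does not depend on $x_j$, then $\int v(x_j)f^2dO\le C\int v\int f^2dO$.

**A4** For each $q\ge2$ there is $C_q$ such that
$$\mathrm E\sup_tY(t)|f(X(t))|^q\le C_q\,n^C\big(\|f\|_{L^2(O)}+\max_j\sup|f_j|\big)^q.$$

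**A5** The $\eta_j$ are twice continuously differentiable, and $a_j=\sup|\eta_j'|+\sup|\eta_j''|\le C$. Either (i) $b\sum_ja_j\le n^{-\gamma}$, or (ii) $b\sum_ja_j^2\le n^{-\gamma}$ and the inequality in A3(i) also holds in reverse, with constant $C$.

For a fixed model, A2–A5 hold whenever the $\eta_j$ are twice continuously differentiable and $O$ has a positive Lipschitz density. Section B.7 verifies them for two classes with growing $d$. In the first, all covariates may be strongly correlated. In the second, all of them may be active and the hazard need not be bounded uniformly in $n$.

We impose no counterpart of the conditions B1–B7 of Hiabu et al. (2021). This matters even for fixed $d$. On the full cube, the first step has a bias of exact order $b$ at an end point where $\eta_j'\neq0$, and their condition B2 excludes this. On the other hand, their theorem allows other pilot estimators and triangular supports on which $O_j$ tends to zero. We do not cover these cases. We also make no claim for $d$ of order $nb$ or larger.

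We now rewrite (3.1). Define

$$r_j^0(u)=\log\frac{\int\alpha_j(y)k_b(y,u)\,dy}{\alpha_j(u)},\qquad \kappa_j(y,u)=k_b(y,u)\,e^{\eta_j(y)-\eta_j(u)-r_j^0(u)},$$

and $\kappa(x,u)=\prod_j\kappa_j(x_j,u_j)$. For each $u$, this is a product probability density in $x$. Let $r_j=r_j^0-\bar r_j$, with the constant $\bar r_j$ chosen so that $\int r_j\,dO=0$. Put $r(u)=\sum_jr_j(u_j)$ and $\bar r=\sum_j\bar r_j$. Then

$$\alpha(x)\mathbf k_b(x,u)=\alpha(u)\,e^{r(u)+\bar r}\kappa(x,u).$$

For continuous $g(x,u)$, set

$$T_lg(x)=\int g(x,X_l)\kappa(x,X_l)\,d\Lambda_l,\qquad Tg(x)=\int g(x,u)\kappa(x,u)\,O(du).$$

Let $\overline O=T1$ and $o_l(x)=\int\mathbf k_b(x,X_l)\,dN_l$.

Let $\mathcal A$ be the space of additive functions of $x$ with continuous components. We normalize the components by $\int f_j\overline O_j=0$ for $j\ge1$, and write

$$\|f\|^2=\int f^2\,\overline O,\qquad |f|=\max_j\sup|f_j|,\qquad \|f\|_+=\|f\|+|f| .$$

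For a continuous function $\varphi$ on the cube, with marginals $\varphi_j$, let $G\varphi\in\mathcal A$ be such that $(G\varphi)\overline O$ has the same one-dimensional marginals as $\varphi$. Lemma 6 shows that $G$ is well defined. Put $\Pi_l=GT_l$ and $\Pi=GT$, so that $\Pi f=f$ on $\mathcal A$. Inside these operators, elements of $\mathcal A$ are functions of $x$, and $r$ is a function of $u$. Finally, let

$$\zeta_l=Go_l-\Pi_l(1+r),\qquad \beta=\mathrm E\zeta_l,\qquad \xi_l=\zeta_l-\beta .$$

We need samples of size $\nu\le n$, drawn from the same law and smoothed with the same $b$. Fix $0<\gamma'\le\min(\gamma/4,1/20)$ and put

$$p=d/b+b^{-2},\qquad \varepsilon=n^{-\gamma'},\qquad \nu_0=\lceil p/\varepsilon^2\rceil,\qquad \nu_0\le\nu\le n .$$

For large $n$ we have $p/\nu\le\varepsilon^2$, $b\le\varepsilon^2$ and $\nu_0\le2\varepsilon n$.

Let $\widehat\Pi=\nu^{-1}\sum_{l\le\nu}\Pi_l$ and $\Delta=\widehat\Pi-\Pi$. With $\widehat\alpha=\alpha e^{\theta-\bar r}$, the equations (3.1) for $W_1,\dots,W_\nu$ become

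$$\theta=\Phi(\theta):=\theta_1-\Delta\theta-\widehat\Pi(e^{\theta+r}-1-\theta-r),\qquad \theta_1=\beta+\nu^{-1}\sum_l\xi_l. \tag{A.1}$$

We expand this equation by degree. With $g_1=\theta_1+r$ and $g_m=\theta_m$ for $m\ge2$, define elements $\theta_m$ of $\mathcal A$ by

$$\theta_m=-\Delta\theta_{m-1}-\sum_{s=2}^m\frac1{s!}\sum_{m_1+\dots+m_s=m}\widehat\Pi(g_{m_1}\cdots g_{m_s}). \tag{A.2}$$

Fix $j$ and $y\in(0,1)$, and put

$$\ell(f)=f_j(y)-\int f_jw,\qquad B_j(y)=\ell(\beta),\qquad U_{\nu,j}(y)=\frac1{\nu O_j(y)}\sum_{l\le\nu}\int k_b(y,X_{lj})\,dM_l .$$

We write $V\prec a$ if $(\mathrm E|V|^q)^{1/q}\le C_{q,\delta}\,n^\delta a$ for all $q\ge1$ and $\delta>0$, uniformly in $\nu$ and in the running indices. The notation also applies to deterministic $V$.

The first proposition controls the size and the fluctuations of the terms $\theta_m$.

**Proposition 1.** *Assume A1–A5. For each fixed $m$,*
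$$\|\theta_m\|_+\prec\varepsilon^m,\qquad \operatorname{Var}\ell(\theta_m)\prec\frac{\varepsilon^{2m-2}}{\nu b}.$$
*Moreover, $\ell(\theta_1)=B_j(y)+U_{\nu,j}(y)+o_P((\nu b)^{-1/2})$.*

The second describes their expectations.

**Proposition 2.** *Assume A1–A5 and fix $L\ge2$. There is a polynomial $\mu(z)=\sum_sc_sz^s$ of bounded degree, depending on $n$ but not on $\nu$, such that $\mathrm E\,\ell(\theta_1+\dots+\theta_L)=\mu(1/\nu)$. Its coefficients satisfy*
$$c_0=B_j(y)+o(b^2),\qquad |c_1|\le Cp,\qquad c_s\prec\varepsilon^2\nu_0^s\quad(s\ge2).$$

The main result follows from these two propositions.

**Theorem 3.** *Assume A1–A5. With probability tending to one, (3.1) has exactly one solution. For fixed $j$ and $y\in(0,1)$, there are deterministic numbers $D_j(y)$ such that*

$$\widehat\eta_j(y)-\eta_j(y)=B_j(y)+D_j(y)+U_{n,j}(y)+o_P((nb)^{-1/2}), \tag{A.3}$$

$$|B_j(y)|\le Cb^2\sum_{j'}a_{j'},\qquad |D_j(y)|\le C\frac d{nb}.$$

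*For finitely many distinct pairs $(j,y)$, the variables $\sqrt{nb}\,U_{n,j}(y)/\sigma_j(y)$ converge jointly to independent standard normal variables. If $d^2=o(nb)$, then (A.3) holds without $D_j(y)$.*

For the converse, take a fixed model with $d_0$ time-constant covariates and one right-censored survival time, without truncation. Suppose that its $\eta_j$ are twice continuously differentiable and that its occurrence measure has a positive Lipschitz density. Let $A(t,z)=\int_0^t\alpha(s,z)\,ds$, and let $A^*$ be the $L^2(O)$ projection of $A$ onto the additive functions.

**Theorem 4.** *Append to this model $d-d_0$ time-constant covariates that are uniform on $[0,1]$ and independent of each other and of everything else. Assume A1. Then A2–A5 hold. For $j\le d_0$, the term $B_j(y)$ is the same as without the new covariates, and*

$$D_j(y)=\frac d{nb}\Big\{\frac{\int k^2}{\mathrm EN(1)}\,\ell(A^*)+o(1)\Big\}+o((nb)^{-1/2}).$$

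*Thus, if $\ell(A^*)\ne0$, then (A.3) holds without $D_j(y)$ if and only if $d^2=o(nb)$. If $d_0=j=1$ and $\alpha_1$ is not constant, then $\ell(A^*)\neq0$ for all $y$ in a nonempty open set.*

**Theorem 5.** *Assume A1–A5, and let $J\ge2$ be fixed with $\{d/(nb)\}^J\le n^{-\gamma}(nb)^{-1/2}$. Then*
$$\widetilde\eta_j(y)-\eta_j(y)=B_j(y)+U_{n,j}(y)+o_P((nb)^{-1/2}).$$
*Under A1, every $J\ge\max\{2,\,1+1/(2\gamma)\}$ satisfies the condition.*

## B Proofs

### B.1 Preliminary lemmas

Throughout, $n$ is large. The relation $\prec$ is preserved by products, averages, conditional expectations and maxima of polynomially many terms. It is also preserved by suprema over $y\in[0,1]$, provided that the Lipschitz constant is $\prec n^C$ and the bound is at least $n^{-C}$, as one sees by passing to a grid. This applies below because $k_b(y,u)$ and $\kappa_j(y,u)$ are $Cb^{-2}$-Lipschitz in $y$.

We have $\kappa_j=k_b\{1+O(a_jb)\}$. Hence $\kappa_j\le C/b$ and $c\le\overline O_j\le C$. By A2, the conditional expectation of $\Lambda(1)-\Lambda(t)$ given the past is at most $C$. The identity $\Lambda(1)^q=q\int\{\Lambda(1)-\Lambda(t)\}^{q-1}d\Lambda(t)$ and its conditional versions then give $\mathrm E\Lambda(1)^q\le q!\,C^q$. From A3(ii) we get

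$$\int v(u_j)v'(u_{j'})\,dO\le C\int v\int v',\qquad j\ne j',\quad v,v'\ge0. \tag{B.1}$$

We use three standard inequalities.

* *Marcinkiewicz–Zygmund.* For independent centred $V_l$ in a Hilbert space, $\mathrm E\|\sum V_l\|^{2q}\le C_q\mathrm E(\sum\|V_l\|^2)^q$.
* *Lust-Piquard (1986).* For self-adjoint trace-class operators $H_l$ and independent random signs, $\mathrm E\operatorname{tr}(\sum\pm H_l)^{2q}\le C_q\operatorname{tr}(\sum H_l^2)^q$.
* *Efron and Stein (1981).* If $V$ and $V_i$ are functions of the sample and $V_i$ does not involve $W_i$, then $\operatorname{Var}V\le\sum_i\mathrm E(V-V_i)^2$.

Write $Kf(u)=\int f(x)\kappa(x,u)\,dx$, and let $K^0$ be the same operator with $\mathbf k_b$ in place of $\kappa$. The symbol $Kf^2$ means $K(f^2)$, and $f_{-j}=f-f_j$. For any $j$ and $y\in[0,1]$, put

$$e_{lj}(y)=\int\kappa_j(y,X_{lj})\,d\Lambda_l,\qquad \Gamma_l(f)=\int\kappa_j(y,X_{lj})Kf_{-j}(X_l)\,d\Lambda_l,\qquad \Gamma=\mathrm E\Gamma_l .$$

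Then $(T_lf)_j(y)=e_{lj}(y)f_j(y)+\Gamma_l(f)$. We also use the norms $\|f\|_{j,y}=\{\|f\|^2+bf_j(y)^2\}^{1/2}$.

**Lemma 6.** *For $f\in\mathcal A$,*

$$\sum_j\int f_j^2\le C\|f\|^2,\qquad Kf^2\le Cp\|f\|^2,\qquad \int v(u_j)Kf_{-j}^2\,dO\le C\|f\|^2\int v. \tag{B.2}$$

*The map $G$ is well defined, $|\Gamma(f)|\le C\|f\|$, and*

$$\overline O_j(y)(G\varphi)_j(y)=\varphi_j(y)-\Gamma(G\varphi),\qquad \|G\varphi\|_+\le C\Big(\sup_{\|f\|\le1}\int f\varphi+\max_j\sup|\varphi_j|\Big). \tag{B.3}$$

*There is $h\in\mathcal A$ with $\|h\|_+\le C$ such that*

$$\ell(G\varphi)=\varphi_j(y)/\overline O_j(y)-\int h\varphi. \tag{B.4}$$

*Proof.* Put $V_j=Kf_j^2-(Kf_j)^2$. Since $\kappa$ is a product density, $Kf^2=(Kf)^2+\sum_jV_j$. Integrate this against $O$ and apply A3(i) to $Kf$. This gives the first bound in (B.2). The second follows from $Kf^2\le(d+1)\sum_jKf_j^2$ and $\kappa_j\le C/b$. For the third, note that $\|f_{-j}\|\le C\|f\|$. Apply A3(ii) to $Kf_{-j}$ and (B.1) to the $V_{j'}$ with $j'\neq j$. The bound on $\Gamma$ then follows by Cauchy–Schwarz.

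By (B.2), the completion of $\mathcal A$ in $\|\cdot\|$ consists of the additive functions with $L^2$ components. Let $G\varphi$ be the Riesz representer of $f\mapsto\int f\varphi$. Testing with functions of $x_j$ gives the identity in (B.3). This identity shows that the components are continuous, and it implies the inequality.

For (B.4), let $h$ represent the bounded functional $f\mapsto\int f_jw+\Gamma(f)/\overline O_j(y)$. This functional is integration against $w(x_j)\overline O(y,x_{-j})/\overline O_j(y)$, whose marginals are bounded by (B.1). Now apply (B.3). ∎

To handle products, put $[f]_u=(Kf^2(u))^{1/2}+|f|$ for $f\in\mathcal A$, and $[r]_u=|r(u)|$. By (B.2), $[f]_u\le C\sqrt p\,\|f\|_+$.

Let $\mathcal Q_u$ consist of the measure $\kappa(x,u)dx$ and all measures obtained from it by replacing one factor with a point mass. Let $[\![g]\!]_u$ be the smallest $a$ such that

$$\int f^2g(\cdot,u)^2\,dQ\le a^2\int f^2\,dQ\qquad\text{for all }f\in\mathcal A,\ Q\in\mathcal Q_u.$$

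This is a seminorm in $g$. A subscript $l$ in place of $u$ denotes the supremum over all $u=X_l(t)$ with $Y_l(t)=1$. By Cauchy–Schwarz,

$$\Big|\int f\,T_lg\Big|\le[\![g]\!]_l\int(Kf^2)^{1/2}(X_l)\,d\Lambda_l,\qquad |(T_lg)_j(y)|\le[\![g]\!]_l\,e_{lj}(y). \tag{B.5}$$

Since $1/b\le\sqrt p$, Lemma 6 now gives

$$\|\Pi_lg\|_+\le C\sqrt p\,\Lambda_l(1)\,[\![g]\!]_l. \tag{B.6}$$

**Lemma 7.** *(a) Let $Q$ be a product probability measure. Let $g$ be additive with $\int g^2dQ\le R^2$ and with components of oscillation at most $R$. Then $\int f^2e^{|g(x)|}dQ\le C_R\int f^2dQ$ for all additive $f$.*

*(b) If $F_1,\dots,F_s\in\mathcal A\cup\{r\}$, then $[\![F_1\cdots F_s]\!]_u\le C_s\prod_i[F_i]_u$.*

*(c) If $\theta\in\mathcal A$, $g=\theta+r$ and $[\theta]_u+[r]_u\le a\le1/4$, then $[\![e^g-\sum_{s=0}^Lg^s/s!]\!]_u\le C_La^{L+1}$ for each $L\ge0$.*

*Proof.* (a) It suffices to treat $e^g$, and then to replace $g$ by $-g$. Independence gives $\int e^gdQ\le\exp(\int g\,dQ+C_R\operatorname{Var}_Qg)\le C_R$. The probability measure proportional to $e^gdQ$ is again a product. Its coordinate densities $\varrho_j$ relative to $Q$ satisfy $\varrho_j\le e^R$ and $\operatorname{sd}\varrho_j\le e^R\operatorname{sd}g_j$. Under this measure, the variance of $f$ is at most $e^R\operatorname{Var}_Qf$. The mean of $f$ changes by
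$$\Big|\sum_j\operatorname{Cov}_Q(f_j,\varrho_j)\Big|\le Re^R\operatorname{sd}_Qf.$$
This proves (a).

(b) Scale so that every $[F_i]_u=1$. Then $\int F_i^2dQ\le4$ for $Q\in\mathcal Q_u$, and pointwise $\prod_iF_i^2\le C_s\sum_ie^{|F_i(x)|}$. Apply (a).

(c) The squared remainder is at most $C_La^{2L+2}e^{|g(x,u)|/a}$. Apply (a) to $g/a$. ∎

**Lemma 8.** *We have $\|r\|_{L^2(O)}+\|\beta\|\le Cb\varepsilon$ and $\|\beta\|_+\le Cb$. For fixed $y\in(0,1)$, we have $|\beta_j(y)|\le Cb\varepsilon$ and $|\ell(\beta)|\le Cb^2\sum_{j'}a_{j'}$. Moreover, with $\Omega_l=1+(1+[r]_l)\Lambda_l(1)$,*

$$|K^0f(u)-Kf(u)|\le C\{b\,Kf^2(u)\}^{1/2},\qquad \|\xi_l\|_+\le C\sqrt p\,\Omega_l. \tag{B.7}$$

*Proof.* The $j$th marginal of $\mathrm Eo_l-\overline O$ is
$$\psi_j(y)=\int(k_b-\kappa_j)(y,u)\,O_j(u)\,du.$$
Both $r_j^0$ and $\psi_j$ are $O(a_jb)$ on $[0,1]$. They are $O(a_jb^2)$ on $[2b,1-2b]$, by Taylor's formula, the symmetry of $k$ and the Lipschitz property of $O_j$. Hence the same bounds hold for $r_j$. It follows that $r_j$ and $\psi_j$ have $L^1$ norm $O(a_jb^2)$ and squared $L^2$ norm $O(a_j^2b^3)$.

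Under A5(i), inequality (B.1) gives
$$\int r^2dO\le Cb^3\sum_ja_j^2+C\Big(b^2\sum_ja_j\Big)^2\le Cb^2\varepsilon^2.$$
Under A5(ii), the first term alone is a bound. In both cases $\sum_j\int\psi_j^2\le Cb^2\varepsilon^2$.

Now $\beta=G(\mathrm Eo_l-\overline O-Tr)$, so $\|\beta\|\le Cb\varepsilon$ by (B.2). By A3(ii),
$$|(Tr)_j(y)|\le C\sup_{|u-y|\le b}|r_j(u)|+Cb\varepsilon.$$
The bounds on $|\beta|$ and $\beta_j(y)$ follow from (B.3).

For $\ell(\beta)$ use (B.4). The marginal term is $O(b^2\sum a_{j'})$ by (B.1). The integral equals $\sum_{j'}(\int h_{j'}\psi_{j'}-\int r_{j'}Kh\,dO)$. It has the same order, by the $L^1$ bounds and the last part of (B.2) with $v=|r_{j'}|$.

Finally, with $V_j$ as in the proof of Lemma 6,
$$|K^0f_j-Kf_j|=\Big|\int(f_j-Kf_j)(k_b-\kappa_j)\Big|\le Ca_jbV_j^{1/2}.$$
Sum over $j$ and use $b\sum a_j^2\le C$. This gives the first part of (B.7). Together with Lemma 6 and $N(1)\le C$, it gives $\|Go_l\|_+\le C\sqrt p$. The second part then follows from (B.6). ∎

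For $S\subset\{1,\dots,\nu\}$, let $\Delta^S=\nu^{-1}\sum_{l\in S}(\Pi_l-\Pi)$, acting on $\mathcal A$.

**Lemma 9.** *The following statements hold uniformly in $S$.*

*(a) If $f\in\mathcal A$ is independent of $W_l$ and $\|f\|_+\prec a$, then $[f]_l\prec a$. Also $[r]_l\prec b$.*

*(b) $\sup_{j,y}|\nu^{-1}\sum_{l\in S}\{e_{lj}(y)-\overline O_j(y)\}|\prec\varepsilon$.*

*(c) The operator norm of $\Delta^S$ in $\|\cdot\|$ is $\prec\varepsilon$. So is the supremum over $(j,y)$ of its operator norms in $\|\cdot\|_{j,y}$.*

*(d) There is $\Xi\prec1$ such that, for all $f\in\mathcal A$, all $(j,y)$ and arbitrary random functions $g_l$ with $\max_{l\in S}[\![g_l]\!]_l\le a$,*
$$\Big\|\nu^{-1}\sum_{l\in S}\Pi_lg_l\Big\|_+\le\Xi a,\qquad \Big\|\nu^{-1}\sum_{l\in S}\Pi_l(fg_l)\Big\|_{j,y}\le\Xi a\|f\|_{j,y}.$$

*Proof.* (a) Write $Kf^2=(Kf)^2+V$ with $V=\sum_jV_j$. Here $0\le V_j\le|f|^2$, and (B.1) gives $\int V^2dO\le|f|^2\|f\|^2+C\|f\|^4$. Conditionally on $f$, apply A4 to $Kf$ and to $V$, with $q$ arbitrarily large. For $r$, use A4 and Lemma 8.

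(b) The summands are independent, centred and $\prec1/b$. Moreover $b^{-1}\nu^{-1/2}\le\varepsilon$.

(c) The quadratic form of $\Pi_l$ is

$$\int(Kf)^2d\Lambda_l-\sum_j\int(Kf_j)^2d\Lambda_l+\sum_j\int f_j^2e_{lj}.$$

The last part is handled by (b) and (B.2). Each of the first two integral terms defines a positive operator $H_l$ with $\operatorname{tr}H_l\le Cp\Lambda_l(1)$ and $\|\mathrm EH_l\|\le C$. For these we use the argument of Rudelson (1999).

Let $V=\|\nu^{-1}\sum_{l\in S}(H_l-\mathrm EH_l)\|$ and $t=\max_l\operatorname{tr}H_l/\nu\prec\varepsilon^2$. Then $\operatorname{tr}\sum H_l^2\le\nu^3t^2$ and $\|\sum H_l^2\|\le C\nu^2t(1+V)$. Symmetrization and Lust-Piquard's inequality give

$$\mathrm EV^{2q}\le C_q\,\nu\,\mathrm E\{t^{q+1}(1+V)^{q-1}\}.$$

By Hölder's inequality, the finite number $z=(\mathrm EV^{2q})^{1/(2q)}$ satisfies $z^2\le C_qn^{2/q}\varepsilon^2(1+z)$. Taking $q$ large proves $V\prec\varepsilon$.

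Next, the functional $\Gamma_l$ has norm at most $C\sqrt p\,e_{lj}(y)$, and $\sum_le_{lj}(y)^2\prec\nu/b$ by (b). By Marcinkiewicz–Zygmund, $\nu^{-1}\sum_{l\in S}(\Gamma_l-\Gamma)$ has norm $\prec\varepsilon b^{-1/2}$, simultaneously for all $(j,y)$. Combine this with (b), the bound in $\|\cdot\|$ and (B.3).

(d) By (b) and (c), there is $\Xi\prec1$ with $\nu^{-1}\sum_le_{lj}\le\Xi$ and $\nu^{-1}\sum_l\int Kf^2d\Lambda_l\le\Xi\|f\|^2$. We enlarge $\Xi$ as needed. The first claim follows from (B.5), Cauchy–Schwarz and (B.3).

For the second, let $\varphi=\nu^{-1}\sum_{l\in S}T_l(fg_l)$. Cauchy–Schwarz gives $|\int f'\varphi|\le\Xi a\|f'\|\|f\|$ for $f'\in\mathcal A$. It also gives

$$|\varphi_j(y)|\le\frac a\nu\sum_l\int\kappa_j(y,X_{lj})\{|f_j(y)|+(Kf_{-j}^2)^{1/2}\}\,d\Lambda_l\le C\Xi a\{|f_j(y)|+b^{-1/2}\|f\|\}.$$

Apply (B.3). ∎

### B.2 Proof of Proposition 1

Consider families $F^S\in\mathcal A$, indexed by $S\subset\{1,\dots,\nu\}$, in which $F^S$ depends only on $(W_l)_{l\in S}$. Put $\partial_iF^S=F^S-F^{S\setminus i}$ and $\partial_I=\prod_{i\in I}\partial_i$. For $a$ a fixed power of $n$, say that $F$ has *order $a$* if

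$$\|\partial_IF^S\|_+\prec a\,\nu^{-|I|/2}$$

for each fixed size $|I|\ge0$, uniformly in $I$ and $S$. Only $I\subset S$ matters, since otherwise the difference is zero.

If $F$ has order $a$, then

$$[\partial_IF^S]_l\prec a\,\nu^{-|I|/2}\qquad(l\notin I). \tag{B.8}$$

To see this, write $\partial_IF^S=\partial_IF^{S\setminus l}+\partial_{I\cup l}F^S$. Lemma 9(a) applies to the first term. For the second, use $[f]_l\le C\sqrt p\|f\|_+$ and $p\le\nu$.

**Lemma 10.** *(a) Let $P^S$ be a product of a fixed number of families of orders $a^{(1)},\dots,a^{(s)}$. Factors $r$ are allowed and count as having order $\varepsilon$. Then $\nu^{-1}\sum_{l\in S}\Pi_lP^S$ has order $a=\prod_ia^{(i)}$.*

*(b) If $F$ has order $a$, then $\Delta^SF^S$ has order $\varepsilon a$.*

*Proof.* (a) By the product rule, $\partial_IP^S$ is a sum of boundedly many products in which the differences in $I$ are distributed among the factors. Thus (B.8) and Lemma 7(b) give $[\![\partial_IP^S]\!]_l\prec a\nu^{-|I|/2}$ for $l\notin I$. Now

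$$\partial_I\sum_{l\in S}\Pi_lP^S=\sum_{l\in S\setminus I}\Pi_l\partial_IP^S+\sum_{l\in I}\Pi_l\partial_{I\setminus l}P^S. \tag{B.9}$$

After division by $\nu$, the first sum is $\prec a\nu^{-|I|/2}$ by Lemma 9(d). By (B.6), the second is
$$\prec\nu^{-1}\sqrt p\;a\nu^{-(|I|-1)/2}\le\varepsilon a\nu^{-|I|/2}.$$

(b) Put $a'=a\nu^{-|I|/2}$. Use (B.9) with $\Pi_l-\Pi$ in place of $\Pi_l$ and $F$ in place of $P$. The second sum contributes $\prec\varepsilon a'$ as before. The first contributes $\Delta^{S\setminus I}\partial_IF^S$, whose norm $\|\cdot\|$ is $\prec\varepsilon a'$ by Lemma 9(c). By (B.3) and Lemma 9(b), it remains to prove, uniformly in $(j,y)$, that

$$\nu^{-1}\sum_{l\in S\setminus I}(\Gamma_l-\Gamma)(\partial_IF^S)\prec\varepsilon a'. \tag{B.10}$$

Split $\partial_IF^S=\partial_IF^{S\setminus l}+\partial_{I\cup l}F^S$. The second part contributes at most
$$C\sqrt p\,\nu^{-1}\sum_{l\in S\setminus I}\{e_{lj}(y)+1\}\|\partial_{I\cup l}F^S\|\prec\varepsilon a'.$$

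For the first part, put $\chi_l^S=(\Gamma_l-\Gamma)(\partial_IF^{S\setminus l})$. For every $S$, the expectation of $\chi_l^S$ over $W_l$ is zero. Since $|\Gamma_l(f)|\le Cb^{-1}\Lambda_l(1)[f]_l$, Lemma 9(a) gives
$$\partial_{I'}\chi_l^S\prec b^{-1}a'\nu^{-|I'|/2}\qquad\text{for $I'$ disjoint from }I\cup l.$$

Expand $\mathrm E(\sum_l\chi_l^S)^{2q}$ as a sum over tuples $(l_1,\dots,l_{2q})$. For a given tuple, let $I_0$ be the set of indices that occur exactly once. In each factor insert

$$\chi_l^S=\sum_{I'\subset I_0\setminus l}\partial_{I'}\chi_l^{(S\setminus I_0)\cup I'}.$$

Consider one of the resulting products. If some $i\in I_0$ lies in none of the chosen sets $I'$, then only the factor with $l=i$ involves $W_i$, and the product has mean zero. Every other product carries at least $|I_0|$ differences, so it is $\prec(a'/b)^{2q}\nu^{-|I_0|/2}$.

At most $C_q\nu^{q+s/2}$ tuples have $|I_0|=s$. The $2q$th moment is therefore $\prec(a'/b)^{2q}\nu^q$. Hence $\nu^{-1}\sum_l\chi_l^S\prec a'b^{-1}\nu^{-1/2}\le\varepsilon a'$, which proves (B.10). ∎

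*The norm bound.* Define $\theta_m^S$ by restricting all sums over individuals in $\theta_1$ and in (A.2) to $S$, keeping the factor $\nu^{-1}$. Marcinkiewicz–Zygmund applies to the $\xi_l$, whose norms are $\prec\sqrt p$, and to the centred marginals of $o_l-T_l(1+r)$, which are $\prec1/b$. With (B.3) and Lemma 8, this gives $\|\theta_1^S\|_+\prec\varepsilon$.

The first differences of $\theta_1$ are $\xi_i/\nu$, and the higher ones vanish. So $\theta_1$ has order $\varepsilon$. By Lemma 10 and induction, $\theta_m$ has order $\varepsilon^m$. In particular,

$$\|\theta_m\|_+\prec\varepsilon^m,\qquad \max_l[\theta_m]_l\prec\varepsilon^m. \tag{B.11}$$

*One observation.* Fix $i$, any $j$ and any $y\in[0,1]$. Let $\mathrm E_i$ integrate over $W_i$ only. For random $F\in\mathcal A$, put

$$\omega(F)=\sup_\lambda\{\mathrm E_i\lambda(F)^2\}^{1/2},$$

where $\lambda$ runs over the linear functionals bounded by $\|\cdot\|_{j,y}$. This seminorm is at most $(\mathrm E_i\|F\|_+^2)^{1/2}$. If a linear operator $H$ does not involve $W_i$, then $\omega(HF)\le\|H\|_{j,y}\,\omega(F)$.

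By (B.3), each such $\lambda$ satisfies $\lambda(G\varphi)=\int h'\varphi+c'\sqrt b\,\varphi_j(y)$, with $h'$ in the completion of $\mathcal A$ and $\|h'\|+|c'|\le C$. Put
$$\Upsilon(u)=(Kh'^2(u))^{1/2}+\sqrt b\,\kappa_j(y,u_j),\qquad V_\lambda=\int\Upsilon^2(X_i)\,d\Lambda_i.$$
Then $\mathrm EV_\lambda\le C$ and $V_\lambda\le Cp\Lambda_i(1)$. For $V\ge0$, Hölder's inequality gives
$$\mathrm E_i(VV_\lambda)\le C\{p\,\mathrm E_i(V^q\Lambda_i(1))\}^{1/q}.$$
The right side does not depend on $\lambda$, and $q$ is arbitrary. Hence

$$V\prec a\quad\Longrightarrow\quad\sup_\lambda\mathrm E_i(VV_\lambda)\prec a. \tag{B.12}$$

By (B.5), $\lambda(\Pi_ig)^2\le C[\![g]\!]_i^2\Lambda_i(1)V_\lambda$. Therefore, even when $g$ depends on the whole sample,

$$[\![g]\!]_i\prec a\quad\Longrightarrow\quad\omega(\Pi_ig)\prec a. \tag{B.13}$$

In the same way, (B.7) and $\kappa_j=k_b\{1+O(b)\}$ give

$$\lambda(\zeta_i)=\int\{K^0h'(X_i)+c'\sqrt b\,k_b(y,X_{ij})\}\,dM_i+R,\qquad R^2\le C(b+[r]_i^2)\Lambda_i(1)V_\lambda. \tag{B.14}$$

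The martingale integral has variance at most $C$, and $\mathrm ER^2\prec b$ by (B.12). Thus, uniformly in $(j,y)$,

$$\omega(\xi_i)\le C. \tag{B.15}$$

*The variance bound.* Let $S=\{1,\dots,\nu\}$. We show by induction that $\omega(\partial_i\theta_m)\prec\varepsilon^{m-1}/\nu$. The case $m=1$ is (B.15). For the first term of (A.2),

$$\partial_i(\Delta\theta_{m-1})=\Delta^{S\setminus i}\partial_i\theta_{m-1}+\nu^{-1}(\Pi_i-\Pi)\theta_{m-1}.$$

The required bound follows from Lemma 9(c), the induction hypothesis, (B.11) and (B.13).

For a product $P$ in (A.2),
$$\partial_i(\widehat\Pi P)=\nu^{-1}\Pi_iP+\nu^{-1}\sum_{l\ne i}\Pi_l\partial_iP.$$
The first term has $\omega\prec\varepsilon^m/\nu$ by (B.13). In the second, write each factor as $g^{S\setminus i}+\partial_ig$ and multiply out.

A term with exactly one difference has the form $H\partial_i\theta_{m'}$ with $m'<m$. The operator $H$ does not involve $W_i$, and $\|H\|_{j,y}\prec\varepsilon^{m-m'}$ by Lemma 9(d). Such a term has $\omega\prec\varepsilon^{m-1}/\nu$. A term with at least two differences has $\|\cdot\|_+\prec\varepsilon^m/\nu$, by (B.8), Lemma 7(b) and Lemma 9(d). This completes the induction.

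Since $|\ell(f)|\le Cb^{-1/2}\|f\|_{j,y}$, the Efron–Stein inequality gives
$$\operatorname{Var}\ell(\theta_m)\le\sum_i\mathrm E\,\ell(\partial_i\theta_m)^2\prec\frac{\varepsilon^{2m-2}}{\nu b}.$$

*The linear term.* Apply (B.14) to $\sqrt b\,\ell$, which has bounded norm. By (B.4), $h'=-\sqrt b\,h$ and $c'=1/\overline O_j(y)$. So $\ell(\zeta_i)$ differs from $\int k_b(y,X_{ij})\,dM_i/\overline O_j(y)$ by a variable with variance $\prec1$. For fixed $y\in(0,1)$ we have $\overline O_j(y)=O_j(y)+O(b)$. Centring and averaging over $i$ proves the last claim. ∎

### B.3 Proof of Proposition 2

By (A.2), $\ell(\theta_m)$ is a finite sum of V-statistics of bounded degree, with kernels that do not depend on $\nu$. Group the index tuples according to which indices coincide. This shows that $\mathrm E\ell(\theta_m)=\mu_m(1/\nu)$ for a polynomial $\mu_m$ of bounded degree.

By Proposition 1, $\mu_m(z/\nu_0)\prec\varepsilon^m$ at any fixed number of points $z=1,\frac12,\frac13,\dots$. By Lagrange interpolation, the coefficient of $z^s$ in $\mu_m$ is $\prec\varepsilon^m\nu_0^s$. Since $\mu_1$ is constant, this proves the bound for $s\ge2$. It also shows that

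$$c_1=\mu_2'(0)+o(p). \tag{B.16}$$

*The constant term.* We have $\mu_m(0)=\ell(\theta_m^\infty)$, where $\theta_m^\infty$ is defined by (A.2) with $\theta_1=\beta$, $\Delta=0$ and $\widehat\Pi=\Pi$. For deterministic $g$ we have $\Pi g=\mathrm E\widehat\Pi g$. Lemmas 7–9 therefore give $\|\theta_m^\infty\|_+\prec b^m$ by induction. The terms with $m\ge3$ are thus $o(b^2)$.

For $m=2$, put $g=\beta+r$. By (B.4),
$$-2\mu_2(0)=(Tg^2)_j(y)/\overline O_j(y)-\int K(hg^2)\,dO.$$
The first term is $O(b^2\varepsilon^2)$, by (B.2), A3(ii) and the bounds in Lemma 8 and its proof. The second is at most
$$\Big(\int Kg^2dO\Big)^{1/2}\big(\mathrm E\Lambda_1(1)[\![hg]\!]_1^2\big)^{1/2}\prec b\varepsilon\cdot b$$
in absolute value. Hence $c_0=\ell(\beta)+o(b^2)$.

*The linear term.* With the same $g$ and $\bar\xi=\nu^{-1}\sum_l\xi_l$, we have $\theta_2=-\Delta(\beta+\bar\xi)-\frac12\widehat\Pi(g+\bar\xi)^2$. The $\xi_l$ are independent and centred, so

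$$\mu_2'(0)=-\ell(\mathrm E\,\Pi_1\xi_1)-\tfrac12\,\ell(\mathrm E\,\Pi\xi_1^2)-\ell(\mathrm E\,\Pi_1(g\xi_1)). \tag{B.17}$$

We have $[\![g\xi_l]\!]_l\prec bp$. Averaging over $l$ and applying Lemma 9(d) shows that the last term is $\prec bp$, and hence $o(p)$.

For the first term, $[\![\xi_1]\!]_1\le Cp\Omega_1$ by (B.7). By (B.5),
$$\Big|\mathrm E\int fT_1\xi_1\Big|\le Cp\{\mathrm E\Omega_1^2\Lambda_1(1)\}^{1/2}\|f\|\le Cp\|f\|.$$
The marginals of $\mathrm ET_1\xi_1$ are bounded by $Cp\sup_{j,y}\mathrm E\{\Omega_1e_{1j}(y)\}$. This supremum is bounded. Indeed, A2 covers the part $1+\Lambda_1(1)$ of $\Omega_1$, and it gives $\mathrm Ee_{1j}^2\le C/b$. The part $[r]_1\Lambda_1(1)$ then contributes $\prec b^{1/2}$. By (B.3), the first term of (B.17) is $O(p)$.

For the second term, use (B.4). By (B.2) and (B.7), $\mathrm E(T\xi_1^2)_j(y)\le C\,\mathrm E\|\xi_1\|_+^2\le Cp$. By (B.15) and (B.2), for every $u$,

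$$\mathrm EK\xi_1^2(u)\le\mathrm E\{K\xi_1(u)\}^2+\sum_{j'}\sup_{y'}\mathrm E\,\xi_{1,j'}(y')^2\le Cp .$$

Lemma 7(b) gives $|K(h\xi_1^2)(u)|\le C[h]_uK\xi_1^2(u)$, and $\int[h]_u\,O(du)\le C$. So the second term is $O(p)$ as well. With (B.16), this proves $|c_1|\le Cp$. ∎

### B.4 Proof of Theorem 3

*Existence.* We argue for any $\nu\in[\nu_0,n]$. Fix an integer $L\ge4/\gamma'$ and put $\theta^\circ=\theta_1+\dots+\theta_L$. The space $\mathcal A$ is complete in the norm $\|f\|_\circ=\sup_{j,y}\|f\|_{j,y}$. By (B.11) and Lemma 9, the following bounds hold with probability tending to one:

* $\|\theta_m\|_++\max_l[\theta_m]_l\le\varepsilon^{m/2}$ for $m\le L$;
* $\max_l[r]_l\le\varepsilon^{1/2}$ and $\Xi\le\varepsilon^{-1/4}$;
* $\Delta$ has norm at most $1/4$ in both $\|\cdot\|$ and $\|\cdot\|_\circ$.

We work on this event. By (A.2), all terms of degree at most $L$ cancel in $\Phi(\theta^\circ)-\theta^\circ$. What remains is $-\Delta\theta_L$, together with $\widehat\Pi$ applied to finitely many products of degree greater than $L$ and to a Taylor remainder of the exponential. Lemmas 7 and 9(d) give

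$$\|\Phi(\theta^\circ)-\theta^\circ\|_\circ\le C\varepsilon^{L/2}\le Cn^{-2}.$$

On the ball $\|\theta-\theta^\circ\|_\circ\le1/n$ we have $[\theta-\theta^\circ]_l\le C\sqrt p/n$, so $[\theta]_l+[r]_l\le C\varepsilon^{1/2}$. The derivative of $\Phi$ is
$$f\mapsto-\Delta f-\widehat\Pi\{f(e^{\theta+r}-1)\}.$$
By Lemmas 7(c) and 9(d), its norm on the ball is at most $1/4+C\varepsilon^{1/4}\le1/2$. So $\Phi$ maps the ball into itself and is a contraction there. Its fixed point $\widehat\theta$ solves (A.1), and

$$|\ell(\widehat\theta)-\ell(\theta^\circ)|\le Cn^{-1}b^{-1/2}. \tag{B.18}$$

*Uniqueness.* Let $\widehat\alpha$ and $\widehat\alpha'$ be any two solutions, and put $f=\log(\widehat\alpha/\widehat\alpha')\in\mathcal A$. By (3.1), $\int f(\widehat\alpha-\widehat\alpha')\widehat E=0$. The integrand is nonnegative, so $f=0$ wherever $\widehat E>0$. Thus $\widehat\Pi f=0$, that is, $\Delta f=-f$. This forces $f=0$.

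*Expansion.* For $\nu\asymp n$, Propositions 1 and 2 and (B.18) give

$$\widehat\eta_j(y)-\eta_j(y)=\ell(\widehat\theta)=\mu(1/\nu)+U_{\nu,j}(y)+o_P((nb)^{-1/2}). \tag{B.19}$$

Take $\nu=n$. By A1, $b^2=O((nb)^{-1/2})$ and $b^{-2}/n=o((nb)^{-1/2})$. The terms with $s\ge2$ in $\mu(1/n)$ are $\prec\varepsilon^2(\nu_0/n)^2\le C\varepsilon p/n$. Hence $\mu(1/n)-c_0=\{c_1+o(p)\}/n$. We obtain (A.3) and the bound on $D_j(y)$ by setting

$$D_j(y)=\frac{d}{bp}\,\{\mu(1/n)-c_0\}.$$

The bound on $B_j(y)$ is in Lemma 8.

*Normality.* The independent centred variables $\int k_b(y,X_{lj})\,dM_l$ have variance $b^{-1}\{O_j(y)\int k^2+O(b)\}$ and are $\prec1/b$. Since $nb\ge n^{2/3}$, Lyapunov's condition holds with a sufficiently high moment. For two different coordinates, the covariance of these variables is $O(1)$ by (B.1). For two different points in one coordinate, it is eventually zero. The Cramér–Wold device gives joint convergence. ∎

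### B.5 Proof of Theorem 4

The density of $O$ does not depend on the new coordinates, and it is bounded above and below. This gives A2, A3 and A5, after decreasing $\gamma$ if necessary. For A4, bound the first $d_0+1$ components by their suprema and apply Rosenthal's inequality to the others.

Primes will refer to the original model. Put $\pi=\mathrm EN(1)$ and $\bar k(y)=\int_0^1k_b(y,u)\,du$. Then $\overline O=\overline O'\prod_{j'>d_0}\bar k(x_{j'})$, so old and new components are orthogonal. Consequently, the old part of $G\varphi$ is $G'\varphi'$, where $\varphi'$ is the marginal of $\varphi$ on the old coordinates. The new components of $G\varphi$ are $(\varphi_{j'}/\bar k-\int\varphi)/\pi$.

Put $\widetilde M=M_1(1)-\int r(X_1)\,d\Lambda_1$, which has mean zero. It follows that $\beta=\beta'$ and $\xi_1=\xi_1'+\xi_1''$, where

$$\xi_1''(x)=\frac{\widetilde M}\pi\sum_{j'>d_0}\Big\{\frac{k_b(x_{j'},Z_{1j'})}{\bar k(x_{j'})}-1\Big\}.$$

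We evaluate the first two terms of (B.17). The parts that contain only $\xi_1'$ are $O(b^{-2})$, by Section B.3 applied to the original model. The old marginal of $T(\xi_1'\xi_1'')$ is zero. The old marginal of $T(\xi_1''^2)$ is a multiple of $\overline O'$, which $\ell\circ G'$ annihilates.

Only $\mathrm ET_1\xi_1''$ remains. By independence, its old marginal is

$$\frac{d-d_0}\pi\Big\{\iint\frac{k_b(y',u)^2}{\bar k(y')}\,dy'\,du-1\Big\}\,\mathrm E(\widetilde M\,T_1'1).$$

The expression in braces is $b^{-1}\int k^2+O(1)$. On the event $Y(t)=1$ we have $M(t-)=-A(X(t))$. The martingale property therefore gives
$$\mathrm E\{M_1(1)\,T_1'1\}=-T'A,$$
where $A$ is read as a function of $u$. The part of $\widetilde M$ that involves $r$ contributes $\prec b$ to $G'\mathrm E(\widetilde M\,T_1'1)$, by Lemma 9(d).

It remains to identify the limit of $\Pi'A$. The components of $A^*$ are continuous, because $A_j^*(x_j)$ is the conditional mean of $A-A^*_{-j}$ under a continuous positive density. For additive $f$, the function $Kf$ is additive, so $\int Kf\,(A-A^*)\,dO'=0$. Hence

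$$\Pi'A-A^*=\Pi'\{A^*(u)-A^*(x)\}.$$

The function in braces tends to zero uniformly on the support of $\kappa'$. By (B.3), $\ell(\Pi'A)\to\ell(A^*)$. With (B.16) and (B.17) we conclude that

$$c_1=\frac db\Big\{\frac{\int k^2}\pi\,\ell(A^*)+o(1)\Big\}+O(b^{-2}).$$

This gives the formula for $D_j(y)$, and hence the stated equivalence.

For the last claim, let $d_0=1$ and write $A(t,z)=A_0(t)\alpha_1(z)$. Suppose that $A_1^*$ is constant. Then $A^*=A_0(t)\,\mathrm E(\alpha_1\mid t)$, where conditional means refer to the normalized occurrence measure. The residual $A-A^*$ must have conditional mean zero at every $z$. But at a maximizer of the nonconstant function $\alpha_1$, this residual is positive for all $t>0$. So the continuous function $A_1^*$ is not constant, and the claim follows. ∎

### B.6 Proof of Theorem 5

Choose $\gamma'\le\min(\gamma/4,1/20)/J$. We have $(nb^2)^{-J}\le n^{-1/3}(nb)^{-1/2}$ for $J\ge2$. Hence

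$$(\nu_0/n)^J\le C\varepsilon^{-2J}\big[\{d/(nb)\}^J+(nb^2)^{-J}\big]=o((nb)^{-1/2}).$$

Apply (B.19) to each of the finitely many subsamples. For each $s$, the average of the $s$ martingale terms is $U_{n,j}(y)+o_P((nb)^{-1/2})$. By Proposition 2, $\mu(1/\lfloor n/s\rfloor)=\mu(s/n)+O(1/n)$.

The weights in (3.2) sum to one, and
$$\sum_{s=1}^J(-1)^{s-1}\binom Js s^m=0\qquad(1\le m<J).$$
The weighted sum of the $\mu(s/n)$ is therefore $c_0+O((\nu_0/n)^J)=B_j(y)+o((nb)^{-1/2})$. ∎

### B.7 Two classes of models

Let the covariates be time-constant, and let $a_j\le C$. Let one survival time be right-censored by an independent time whose survival function is $C$-Lipschitz and at least $c$ on $[0,1]$. Call a product law *regular* if its coordinate densities are $C$-Lipschitz with values in $[c,C]$. We show that A2–A5 hold in the following two cases.

(a) The law of $Z$ is a finite mixture of regular product laws with weights at least $c$, $|\log\alpha|\le C$, and A5(i) holds.

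(b) The law of $Z$ is a regular product law, $\sum_ja_j^2\le C$, and $|\mathrm E\log\alpha(0,Z)|\le C$.

Let $Q$ be the product of Lebesgue measure on $[0,1]$ and the law of $Z$. Put $g=\log\alpha$ and $\varrho=dO/dQ$. Pointwise, $\varrho\le e^{|g|}$, and $\varrho\ge c_R$ on $\{|g|\le R\}$. The partial derivatives of $\varrho$ are bounded by $Ce^{2|g|}$, and $\Lambda(1)\le Ce^{|g(t,Z)|}$ for every $t$.

In both cases $\int f^2dO\asymp\int f^2dQ$ for additive $f$. This is immediate in (a). In (b), Lemma 7(a) gives the upper bound. It also gives $\int_{|g|>R}f^2dQ\le Ce^{-R}\int f^2dQ$, which yields the lower bound for large $R$. Minimizing over an added constant shows that variances are comparable too.

Variances add under a product law, and the variance under a mixture is at least the average variance within classes. This gives A3(i), and in case (b) also its reverse. For A3(ii), work within each class, integrate out $x_j$, and in case (b) apply Lemma 7(a) to the other coordinates. Rosenthal's inequality within each class gives A4. Finally, A2 follows from the bounds on $\varrho$ and $\Lambda(1)$, because $e^{2|g|}$ has bounded mean when any one coordinate is held fixed.
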